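\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\ba}{\vect a}
\newcommand{\bb}{\vect b}
\newcommand{\bc}{\vect c}
\newcommand{\br}{\vect r}
\newcommand{\brho}{\vect\rho}
\newcommand{\bxi}{\vect\xi}
\newcommand{\bzeta}{\vect\zeta}
\newcommand{\veta}{\vect\eta}
\newcommand{\Co}{\mathbf{Co}}
\newcommand{\In}{\mathbf{In}}
\newcommand{\Spr}{\mathbf{Sp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\none}[1]{\|#1\|_{\ell_1}}
\newcommand{\ntwo}[1]{\|#1\|_{\ell_2}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Imaging with vicinities and a noise collector:\\ short proofs and a correction}
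\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit two results of Moscoso, Novikov, Papanicolaou and Tsogka on recovering an $M$-sparse vector from $N$ noisy measurements by $\ell_1$-minimization. Their main result asserts that recovery is stable, and exact without noise, when the vicinities of the sources are disjoint. It cannot be proved at full strength, because it is false for every $M\geq2$, as an explicit example shows. Under the same hypotheses we prove a corrected estimate with one additional term, which measures the cross-talk between vicinities and is sharp up to an absolute constant. When the cross-talk is zero we obtain all the original conclusions, with the constant $5$ lowered to $4$. The proof uses only the triangle inequality. Their second result, the existence of a noise collector, is true. We prove it in full with one separating hyperplane in place of an infinite greedy expansion, and this lowers its constant from $18M^2$ to $3M+1$.
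\end{abstract}

\section{Introduction}

The subject of this note is the linear system
\begin{equation}\label{system}
\Ac\,\brho=\bb ,
\end{equation}
in which $\brho\in\mC^K$ is an image with $M\geq1$ non-zero pixels, $\bb\in\mC^N$ holds the measurements, and the columns $\ba_1,\dots,\ba_K$ of $\Ac$ have unit length. When $N<K$, one usually selects the solution of least $\ell_1$-norm. This gives the true image if $|\ip{\ba_i}{\ba_j}|<1/(2M)$ for all $i\neq j$ \cite{DE,GN}, but on a fine grid neighboring columns are nearly parallel and that condition fails.

Several theories allow coherent columns. Tropp \cite{Tropp} gave an exact recovery condition for a fixed support. Fannjiang and Liao \cite{FL} grouped nearly parallel columns into coherence bands. Borcea and Kocyigit \cite{BK} bounded the part of the minimizer that lies far from the sources in terms of an interaction coefficient. Exact recovery of separated sources was proved for Fourier data by Cand\`es and Fernandez-Granda \cite{CF14}, and for more general models with decaying correlations in \cite{BLPF}.

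Moscoso, Novikov, Papanicolaou and Tsogka \cite{MNPT} proposed a weaker hypothesis.\footnote{All statements and numbers quoted from \cite{MNPT} refer to the arXiv version of August 2019. We have not compared it with the journal version.} The vicinity of a source consists of the columns whose correlation with it is at least $1/(3M)$, and they assume only that the vicinities are disjoint. Their main result, \cite[Proposition~1]{MNPT}, bounds the errors inside and outside the vicinities by $3\gamma\delta$ and $5\gamma\delta$. Here $\delta$ is the noise level and $\gamma$ is the largest $\ell_1$-cost of representing a unit data vector. Their second result, \cite[Proposition~2]{MNPT}, appends $\Sigma\lesssim e^N$ columns to $\Ac$, called a noise collector, so that $\gamma\leq18M^2$.

We do not prove the first statement as it stands, since \emph{it is false for every $M\geq2$}, even without noise. Its proof overlooks the effect that a column in one vicinity has on the other sources. We know of no earlier counterexample or correction. Our Proposition~\ref{stable} keeps the hypotheses and adds a term for this effect. The term vanishes under an explicit condition on inner products, and then the whole original statement follows. The proof needs none of the three lemmas of \cite{MNPT}, and it uses no eigenvalue estimate or matrix inverse. Our Proposition~\ref{collector} is the second statement at full strength, with a better constant.

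The ingredients have earlier sources. Testing the equation against the columns on the support is the usual coherence argument; see \cite{Tropp,BK,MNPT}. Writing the noise as $\Ac\bzeta$ with $\none{\bzeta}$ small is Wojtaszczyk's quotient method \cite{W}, \cite[Chapter~11]{FR}, which is also used in \cite{MNPT}. Taking a maximal incoherent family as the collector, and counting it by volume, is the idea of \cite{MNPT}. The passage from correlations to a ball inside a convex hull is standard duality, and the same authors apply it to random collectors in \cite{NC}. Our contribution is the counterexamples, the corrected estimate, and the short way of combining these tools.

Section~\ref{sec:array} recalls the imaging model and Section~\ref{sec:l1} presents the two propositions. The counterexamples are in Section~\ref{sec:examples}, followed by a discussion in Section~\ref{sec:discussion}. Appendix~\ref{app} proves Proposition~\ref{stable}.

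\section{The array imaging model}\label{sec:array}

In passive imaging, $\rho_k$ is the amplitude of the source at the $k$th grid point, and $\ba_k$ is the normalized signal that such a source produces on the array. Our inner product is $\ip{\vect x}{\vect y}=\vect x^*\vect y$.

The smallest example has two receivers a distance $h$ apart, one wavelength $\lambda$, and sources in the far field. Up to a phase factor, a source at angle $\vartheta$ from broadside gives the column
\begin{equation}\label{two}
\ba(\phi)=\frac1{\sqrt2}\,[e^{i\phi},e^{-i\phi}]^{\intercal},
\qquad \phi=\frac{\pi h}{\lambda}\sin\vartheta ,
\end{equation}
so that $\ip{\ba(\phi)}{\ba(\psi)}=\cos(\phi-\psi)$. We return to this array in Section~\ref{sec:examples}. The propositions below hold for any matrix with unit columns.

\section{Recovery by $\ell_1$ minimization}\label{sec:l1}

Given data $\bb_\delta$ with $\ntwo{\bb-\bb_\delta}\leq\delta$, let $\brho_\delta$ be any solution of
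\begin{equation}\label{noisy}
\min\none{\veta}\quad\text{subject to}\quad\Ac\veta=\bb_\delta .
\end{equation}
The sensitivity to noise is expressed through
\begin{equation}\label{gamma}
\gamma=\sup_{\bc}\ \min_{\Ac\bzeta=\bc}\frac{\none{\bzeta}}{\ntwo{\bc}},
\end{equation}
where $\bc$ runs over the non-zero vectors in the range of $\Ac$.

\subsection{Main results}

We measure errors as in \cite{MNPT}.

\begin{definition}\label{def:vic}
Let $T$ be the support of $\brho$, with $|T|=M$. The vicinities and their union are
\[
S_j=\Big\{k:\ |\ip{\ba_j}{\ba_k}|\geq\frac1{3M}\Big\}\quad(j\in T),
\qquad \Upsilon=\bigcup_{j\in T}S_j .
\]
The coherent misfit and the incoherent remainder of $\veta\in\mC^K$ are
\[
\Co(\brho,\veta)=\sum_{j\in T}\Big|\rho_j-\sum_{k\in S_j}\ip{\ba_j}{\ba_k}\eta_k\Big|,
\qquad
\In(\brho,\veta)=\sum_{k\notin\Upsilon}|\eta_k| .
\]
\end{definition}

The claim of \cite[Proposition~1]{MNPT} is that disjointness of the vicinities implies
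\begin{equation}\label{claim}
\begin{gathered}
\Co(\brho,\brho_\delta)\leq3\gamma\delta,\qquad \In(\brho,\brho_\delta)\leq5\gamma\delta,\\
\brho_\delta=\brho\ \text{ if $\delta=0$ and no two columns in $\Upsilon$ are collinear.}
\end{gathered}
\end{equation}
All three conclusions can fail. To correct them, we split each column into a multiple of its own source column and a residual.

\begin{definition}\label{def:cross}
Assume that the vicinities are disjoint. For $k\in S_j$ put
\[
t_k=\ip{\ba_j}{\ba_k},\qquad \br_k=\ba_k-t_k\ba_j ,
\]
and for $k\notin\Upsilon$ put $t_k=0$ and $\br_k=\ba_k$. The spread of $\veta\in\mC^K$ is
\[
\Spr(\veta)=\sum_{k=1}^K(1-|t_k|)\,|\eta_k| ,
\]
and the cross-talk between the vicinities is
\begin{equation}\label{eps}
\eps=\max_{k\in\Upsilon}\Big(3\sum_{i\in T}|\ip{\ba_i}{\br_k}|-(1-|t_k|)\Big).
\end{equation}
\end{definition}

An index $k\in T$ gives the value $0$ in \eqref{eps}, so $\eps\geq0$. Since $|t_k|\leq1$, the spread is a seminorm and $\In(\brho,\veta)\leq\Spr(\veta)$. Weights that vanish at the sources are used in a similar way in \cite{CF13}.

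\begin{proposition}\label{stable}
Let $\brho$ be $M$-sparse with disjoint vicinities, let $\bb=\Ac\brho$, and let $\brho_\delta$ solve \eqref{noisy}. Put $E=\eps\,(\none{\brho}+2\gamma\delta)$. Then
\begin{equation}\label{estimates}
\Co(\brho,\brho_\delta)\leq3\gamma\delta+E,
\qquad
\In(\brho,\brho_\delta)\leq\Spr(\brho_\delta)\leq4\gamma\delta+E .
\end{equation}
If $\eps=0$, then all of \eqref{claim} holds, including exact recovery.
\end{proposition}

The proof is in Appendix~\ref{app}. We have $\eps=0$ whenever
\begin{equation}\label{sufficient}
|\ip{\ba_i}{\br_k}|\leq\frac{1-|t_k|}{3M}\qquad\text{for all } i\in T,\ k\in\Upsilon .
\end{equation}
Columns outside $\Upsilon$ satisfy this inequality by definition, so \eqref{sufficient} extends it to the columns inside. It holds if $M=1$, if every vicinity has one element, or if different vicinities are mutually orthogonal. In the first and third cases, the columns within a vicinity may be arbitrarily close to parallel.

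Two earlier results are close to the noiseless case of Proposition~\ref{stable}. For $\eps>0$, the estimates are of the same type as \cite[Theorem~4.1 and Corollary~4.2]{BK}, with $\eps$ in the role of the interaction coefficient. For $\eps=0$, inequalities \eqref{gram} and \eqref{residual} below give $\none{\Ac_T^\dagger\ba_k}\leq(1+|t_k|)/2$, where $\Ac_T^\dagger$ is the pseudoinverse of the submatrix indexed by $T$. This is a quantitative form of Tropp's condition $\max_{k\notin T}\none{\Ac_T^\dagger\ba_k}<1$ \cite{Tropp}. Our proof uses neither result.

We turn to the noise collector, which makes $\gamma$ independent of $N$. Since $8/3<e$ and $3M+1\leq18M^2$, the next statement contains \cite[Proposition~2]{MNPT}.

\begin{proposition}\label{collector}
There is a matrix $\Cc$ with unit columns $\bc_1,\dots,\bc_\Sigma\in\mC^N$, where $0\leq\Sigma\leq(8/3)^{N-1}$, such that
\begin{equation}\label{incoherent}
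|\ip{\ba_i}{\bc_j}|<\frac1{3M+1}\ \ \text{for all } i,j,
\qquad
|\ip{\bc_i}{\bc_j}|<\frac1{3M+1}\ \ \text{for } i\neq j,
\end{equation}
and such that, with $\Dc=[\Ac\,|\,\Cc]$, every $\bb\in\mC^N$ can be written as
\begin{equation}\label{quotient}
\bb=\Dc\veta,\qquad \none{\veta}\leq(3M+1)\ntwo{\bb}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\mu=1/(3M+1)\leq1/4$. We first bound the size of any family of unit vectors satisfying \eqref{incoherent}. If $N=1$ the family is empty, so let $N\geq2$. For a unit vector $\vect x$ and $i\neq j$,
\[
|\ip{\bc_i}{\vect x}|^2+|\ip{\bc_j}{\vect x}|^2\leq1+|\ip{\bc_i}{\bc_j}|<1+\mu ,
\]
because $1+|\ip{\bc_i}{\bc_j}|$ is the norm of the Gram matrix of $\bc_i,\bc_j$. Hence the caps $\{\vect x:|\ip{\bc_j}{\vect x}|^2>(1+\mu)/2\}$ of the unit sphere are disjoint. Each has normalized measure\footnote{The cap $\{|x_1|^2>t\}$ has measure $(1-t)^{N-1}$. Indeed, normalizing a complex Gaussian vector shows that $|x_1|^2$ has the law of $X_1/(X_1+\dots+X_N)$, with $X_l$ independent standard exponentials. This exceeds $t$ with probability $\mathbb E\exp\big(-\frac t{1-t}(X_2+\dots+X_N)\big)=(1-t)^{N-1}$.}
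$((1-\mu)/2)^{N-1}\geq(3/8)^{N-1}$, so $\Sigma\leq(8/3)^{N-1}$.

Now take a largest such family, and let $\vect d_k$ denote the columns of $\Dc$. Suppose that a unit vector $\bb$ lies outside the compact convex set $H=\{\Dc\veta:\none{\veta}\leq1/\mu\}$. A separating hyperplane then has a unit normal $\vect z$ with
\[
\frac1\mu\max_k|\ip{\vect z}{\vect d_k}|
=\max_{\vect h\in H}\operatorname{Re}\ip{\vect z}{\vect h}
<\operatorname{Re}\ip{\vect z}{\bb}\leq1 .
\]
Thus $\vect z$ can be added to the family, a contradiction. So $H$ contains every unit vector, and \eqref{quotient} follows by scaling.
\end{proof}

By \eqref{incoherent}, no column of $\Cc$ belongs to a vicinity. Replacing $\Ac$ by $\Dc$, and padding $\brho$ with zeros, therefore changes neither the sets $S_j$ nor $\eps$. Hence \eqref{estimates} holds for the augmented system with $\gamma\leq3M+1$.

\section{Counterexamples in the framework of Proposition~\ref{stable}}\label{sec:examples}

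Both examples have noiseless data and satisfy every hypothesis of \cite[Proposition~1]{MNPT}. They show the following.
\begin{enumerate}
\item For every $M\geq2$ all three conclusions in \eqref{claim} can fail, and the term $E$ in \eqref{estimates} cannot be replaced by $E/7$ in either bound.
\item Under those hypotheses alone, no method can guarantee exact recovery.
\end{enumerate}

\subsection*{A source that disappears}

Let $M\geq2$, $0<s<1/(6M)$ and $c=\sqrt{1-5s^2}$. Then $c>1-s$, because $s<1/3$. With $\vect e_k$ the standard basis of $\mC^{M+1}$, take the $M+2$ unit columns
\[
\ba_k=\vect e_k\quad(k\leq M+1),\qquad
\ba_{M+2}=c\,\vect e_1+2s\,\vect e_2+s\,\vect e_{M+1},
\]
and the image
\[
\brho=[\,c,\ 2s,\ \underbrace{s,\dots,s}_{M-2},\ 0,\ 0\,]^{\intercal}.
\]
Since $2s<1/(3M)<c$, the vicinities are $S_1=\{1,M+2\}$ and $S_j=\{j\}$ for $2\leq j\leq M$. They are disjoint, no two columns are collinear, and $\gamma$ is finite.

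The solutions of $\Ac\veta=\Ac\brho$ are
\[
\veta=[\,(1-z)c,\ 2(1-z)s,\ s,\dots,s,\ -zs,\ z\,]^{\intercal},\qquad z\in\mC .
\]
Using $|1-z|+|z|\geq1$, we find
\[
\none{\veta}-(M-2)s=(c+2s)|1-z|+(1+s)|z|\geq1+s+(c+s-1)|1-z| ,
\]
with equality at $z=1$. As $c+s-1>0$, the unique minimizer for $\delta=0$ is
\[
\brho_0=[\,0,\ 0,\ s,\dots,s,\ -s,\ 1\,]^{\intercal}.
\]
The second source has vanished, and a false one has appeared outside $\Upsilon$. We have
\[
\Co(\brho,\brho_0)=2s>0,\qquad \In(\brho,\brho_0)=s>0,\qquad \brho_0\neq\brho ,
\]
which contradicts each part of \eqref{claim}. Since $s$ may be arbitrarily small, lowering the threshold $1/(3M)$ to another positive number does not help.

Here $\eps=6s-(1-c)<6s$ and $\none{\brho}=c+Ms<7/6$, so $E<7s$. Both errors therefore exceed $E/7$.

The example also locates the gap in \cite{MNPT}. Lemma~3 there asserts that $\Co(\brho,\bxi)\leq\frac12\In(\brho,\bxi)$ whenever $\Ac\bxi=\Ac\brho$, which for $\bxi=\brho_0$ reads $2s\leq s/2$. For each $j\in T$, the second display in its proof accounts for $k\in S_j$ and for $k\notin\Upsilon$, but not for $k\in\Upsilon\setminus S_j$. In our example the omitted term is $\ip{\ba_2}{\ba_{M+2}}\xi_{M+2}=2s$.

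\subsection*{Two scenes with the same data}

The failure does not require a weak source. For the array \eqref{two}, fix $0<\theta<1/6$ and take
\[
\ba_1=\ba(0),\quad \ba_2=\ba(\pi/2),\quad \ba_3=\ba(\theta),\quad \ba_4=\ba(\pi/2+\theta).
\]
Both $\{\ba_1,\ba_2\}$ and $\{\ba_3,\ba_4\}$ are orthonormal bases of $\mC^2$, and
\[
\ba_1+\ba_2=(\cos\theta+\sin\theta)\,\ba_3+(\cos\theta-\sin\theta)\,\ba_4 .
\]
The two sides are the data of two different $2$-sparse scenes. No two columns are collinear. Since $\sin\theta<1/6<\cos\theta$, each scene has the disjoint vicinities $\{1,3\}$ and $\{2,4\}$. According to \eqref{claim} both scenes would be recovered exactly from the same data, which no method can do.

\section{Discussion}\label{sec:discussion}

The noise collector theorem of \cite{MNPT} follows from one packing bound and one separating hyperplane, with a constant that is linear in $M$. The recovery theorem holds as stated for one source, and more generally when $\eps=0$. For several sources, disjointness of the vicinities leaves an error that can be of order $\eps\none{\brho}$ even without noise.

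The condition $\eps=0$ is sufficient, and we do not claim that it is necessary. It can be restrictive on very fine grids, where $1-|t_k|$ is small next to a source. Exact recovery may then still hold because of further structure in $\Ac$, as in \cite{CF14,BLPF}. In particular, our examples do not contradict the numerical experiments of \cite{MNPT}.

\appendix

\section{Proof of Proposition~\ref{stable}}\label{app}

\begin{proof}
\emph{Step 1: exact solutions.} Distinct $i,j\in T$ satisfy $|\ip{\ba_i}{\ba_j}|<1/(3M)$, because $j\in S_j$ and so $j\notin S_i$. Thus, for any $\vect u\in\mC^T$,
\begin{equation}\label{gram}
\sum_{i\in T}\Big|\Big\langle\ba_i,\sum_{j\in T}u_j\ba_j\Big\rangle\Big|
\geq\sum_{i\in T}\Big(|u_i|-\frac{\none{\vect u}}{3M}\Big)=\frac23\none{\vect u}.
\end{equation}
Also, for every $k$,
\begin{equation}\label{residual}
\sum_{i\in T}|\ip{\ba_i}{\br_k}|\leq\frac13\,(1-|t_k|+\eps).
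\end{equation}
This is \eqref{eps} if $k\in\Upsilon$. If $k\notin\Upsilon$, then $t_k=0$ and each of the $M$ terms is below $1/(3M)$.

Let $\Ac\bxi=\Ac\brho$ and put $u_j=\rho_j-\sum_{k\in S_j}t_k\xi_k$. Then $\none{\vect u}=\Co(\brho,\bxi)$, and the equation $\Ac\brho=\Ac\bxi$ reads $\sum_{j\in T}u_j\ba_j=\sum_k\xi_k\br_k$. Substituting this in \eqref{gram} and applying \eqref{residual} gives
\begin{equation}\label{key}
2\,\Co(\brho,\bxi)\leq\Spr(\bxi)+\eps\none{\bxi}.
\end{equation}

\emph{Step 2: the minimizer.} Write $\veta=\brho_\delta$. By \eqref{gamma} there is $\bzeta$ with $\Ac\bzeta=\bb_\delta-\bb$ and $\none{\bzeta}\leq\gamma\delta$. Since $\brho+\bzeta$ is feasible in \eqref{noisy},
\[
\none{\veta}\leq\none{\brho}+\gamma\delta\leq\Co(\brho,\veta)+\sum_k|t_k\eta_k|+\gamma\delta .
\]
Subtracting the sum from both ends, we get
\begin{equation}\label{first}
\Spr(\veta)\leq\Co(\brho,\veta)+\gamma\delta .
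\end{equation}
The vector $\bxi=\veta-\bzeta$ satisfies $\Ac\bxi=\Ac\brho$ and $\none{\bxi}\leq\none{\brho}+2\gamma\delta$. By the triangle inequality and \eqref{key},
\begin{equation}\label{second}
\begin{aligned}
2\,\Co(\brho,\veta)&\leq2\,\Co(\brho,\bxi)+2\sum_k|t_k\zeta_k|\\
&\leq\Spr(\veta)+\Spr(\bzeta)+E+2\sum_k|t_k\zeta_k|
\ \leq\ \Spr(\veta)+2\gamma\delta+E ,
\end{aligned}
\end{equation}
where the last step uses $\Spr(\bzeta)+\sum_k|t_k\zeta_k|=\none{\bzeta}$. Inserting \eqref{first} in \eqref{second} gives $\Co(\brho,\veta)\leq3\gamma\delta+E$. Then \eqref{first} gives $\Spr(\veta)\leq4\gamma\delta+E$, and \eqref{estimates} is proved.

Finally, let $\eps=\delta=0$, so that $\Spr(\veta)=\Co(\brho,\veta)=0$. If no two columns in $\Upsilon$ are collinear, then $|t_k|<1$ for all $k\notin T$, so $\veta$ is supported on $T$. As $S_j\cap T=\{j\}$, we conclude that $\none{\brho-\veta}=\Co(\brho,\veta)=0$.
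\end{proof}

\begin{remark}
Step 2 uses $\eps$ only through \eqref{key}. If the conclusion of \cite[Lemma~3]{MNPT} does hold for a given $\Ac$ and $\brho$, then \eqref{key} holds with $0$ in place of $\eps$, because $\In\leq\Spr$. Step 2 then yields \eqref{claim}. So the proof covers every instance in which the original argument is valid.
\end{remark}

\end{document}
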